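# Pseudo-Labeling beyond Kernels: The Price of Discrete Labels under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** For kernel models, pseudo-labeling selects a logistic or Poisson predictor for an unlabeled target domain as accurately as it selects a least-squares predictor. We determine how far this extends. Consider a generalized linear model (GLM) whose label takes $q\le\infty$ values and whose natural parameter lies in an arbitrary bounded convex class with metric entropy of order $\epsilon^{-p}$. We give a selection procedure that needs no knowledge of the shift, and we bound its error through an effective sample size that depends on $p$ and $q$. Up to logarithms, a matching lower bound holds for every shift once features irrelevant to the target are appended. When unlabeled covariates are plentiful, the least-squares guarantees for model selection and for minimax risk hold over all such classes if and only if $p\le 2(q-1)$. Thus Poisson regression is always as easy as least squares, while for logistic regression kernels lie exactly on the boundary. Beyond it, the worst-case ratio of minimax risks is $n^{1-2q/(p+2)}$, up to logarithms.

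**Keywords:** Covariate shift, generalized linear models, pseudo-labeling, model selection, minimax risk.

## 1 Introduction

A predictor is often trained on one population and used on another. Under *covariate shift*, the two populations share the conditional law of the label and differ in the law of the covariates. If the target population is unlabeled, even choosing between two trained models is hard, because hold-out validation measures the wrong risk.

Wang (2023) solved this problem for kernel ridge regression by imputing the missing labels. The cost of imputation is the reciprocal of an effective sample size. Weill and Wang (2026) obtained the same cost for kernel GLMs, and they proposed going beyond reproducing kernel Hilbert spaces (RKHSs). Is the agreement between GLMs and least squares a general fact, or a fact about kernels?

There is a reason to expect trouble. A GLM extrapolates from source to target on the scale of the natural parameter, such as the log-odds. Fluctuations of the log-odds that are too fine to be learned do not average out, because they change the mean label. Correcting for them requires their moments, and a label with $q$ values reveals only $q-1$ moments. We show that this count gives the exact answer.

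**Contributions.** We treat every bounded convex class of polynomial entropy and every pair of source and target distributions.

- **Methodology:** We convert source labels into pseudo-labels for the natural parameter, removing their bias to the order that the label alphabet permits. We then reweight them separately for each comparison between two candidates.
- **Theory:** We prove an oracle inequality (Theorem 4.1), a matching lower bound (Theorem 4.2), and a sharp comparison between the minimax risks of any two GLMs (Theorem 4.3). In the simplest hard example, with $n$ labels and $N$ source covariates, the cost of selection is
$$
n^{-1}+n^{-2q/(p+2)}+N^{-2/p}
$$
up to logarithms. The three terms come from noise, from discrete labels, and from not knowing the source distribution.

**Related Work.** Guarantees under covariate shift are known for parametric likelihoods (Ge et al., 2023), kernels (Ma et al., 2023; Feng et al., 2023), and other nonparametric regression models (Zamolodtchikov, 2026; Yamamoto and Wainwright, 2026). Hanneke and Kpotufe (2024) measure transfer by moduli of continuity, as we do. Grama and Nussbaum (1998) proved that GLMs are asymptotically equivalent to Gaussian regression on a regular one-dimensional grid when the smoothness exceeds $1/2$. We know of no earlier result that determines when the label family changes the rate under covariate shift.

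The basic obstruction is the non-collapsibility of odds ratios (Gail et al., 1984). Since the average log-odds is a nonlinear functional of the regression function, the lower bounds of Birgé and Massart (1995) already suggest a gap for very rough classes. Robins and Ritov (1997) showed the cost of an unknown design. Balakrishnan et al. (2023) and Jin et al. (2025) prove related limits when the nuisance function ranges over a whole neighborhood of a black-box estimate, and the latter also find that the noise law matters. Our lower bound holds inside a convex class of prescribed entropy.

Several of our tools are borrowed. The bias correction uses the basis of Bhattacharyya (1946), as do Waterman and Lindsay (1996) and Bonhomme et al. (2024). The weights come from the duality of Donoho (1994). The selection rule is of the type studied by Goldenshluger (2009), and the pilot follows Yatracos (1985). The lower bound combines moment matching with the second-moment method (Ingster and Suslina, 2003). The comparison of minimax risks uses signed kernels in the spirit of Lou et al. (2024), together with reverse hypercontractivity (Mossel et al., 2013).

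**Notations.** We write $\mathcal Pu=\int u\,d\mathcal P$, and $\|\cdot\|_{\mathcal Q}$ and $\langle\cdot,\cdot\rangle_{\mathcal Q}$ for the norm and inner product of $L^2(\mathcal Q)$. A number is dyadic if it is an integer power of $2$. Constants $c,C>0$ depend only on the label families and on the parameters $A,B,p$ of Assumption 2.2. The symbol $\zeta\ge1$ denotes a factor of the form $C\log^C(\bar n/\delta)$, where $\bar n$ is the largest finite sample size and $\delta\in(0,1/2]$ is a confidence parameter. All three may change between occurrences. Suprema and selections are assumed measurable.

## 2 Problem setup

### 2.1 GLMs on convex classes under covariate shift

Let $\lambda$ be a measure on $\mathbb R$ whose support has $q\in\{2,3,\dots,\infty\}$ points. Suppose that $a(t)=\log\int e^{ty}\lambda(dy)$ is finite for all $t$, and let $\Pi_t$ have $\lambda$-density
$$
\pi_t(y)=e^{ty-a(t)}.
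$$
Logistic regression has $q=2$, and binomial regression with $m$ trials has $q=m+1$. Poisson regression and least squares, for which $a_{\rm LS}(t)=t^2/2$, have $q=\infty$.

**Assumption 2.1 (Data).** The source covariates $x_1,\dots,x_N$ are i.i.d. from $\mathcal P$. The first $n\ge2$ of them carry conditionally independent labels $y_i\sim\Pi_{f^*(x_i)}$, where $f^*\in\mathcal F$. We also observe an independent i.i.d. sample of $n_0$ covariates from $\mathcal Q$.

No relation between $\mathcal P$ and $\mathcal Q$ is assumed. The values $N=\infty$ and $n_0=\infty$ mean that $\mathcal P$ and $\mathcal Q$, respectively, are known. Weill and Wang (2026) have $N=n$.

Let $H_m(\epsilon)$ be the largest, over all choices of $m$ covariates, of the logarithm of the $\epsilon$-covering number of $\mathcal F$ in the maximum norm on those covariates.

**Assumption 2.2 (Class of exponent $p$).** The class $\mathcal F$ is a convex set of functions $\mathcal X\to[-B,B]$. For some $p\ge2$ and $A\ge1$,
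$$
H_m(\epsilon)\le A\,\epsilon^{-p}\log^A(em/\epsilon)\qquad\text{for all } m\ge1,\ \epsilon\in(0,1].
$$

**Example 2.1.** A ball in the RKHS of any bounded kernel has exponent $2$ (Zhang, 2002). By Maurey's sampling argument, so does the convex hull of a bounded VC-subgraph class. This includes boosted trees of fixed depth and two-layer networks of bounded variation norm. Any convex subset of a Hölder ball of smoothness $s$ on $[0,1]^d$ has exponent $\max\{2,d/s\}$.

### 2.2 Model selection and the least-squares benchmark

For $|f|\le B$, the target excess risk
$$
\mathcal R(f)=\mathcal Q\big[a(f)-a(f^*)-a'(f^*)(f-f^*)\big]
$$
lies between two constant multiples of $\|f-f^*\|_{\mathcal Q}^2$. We are given candidates $f_1,\dots,f_M:\mathcal X\to[-B,B]$, trained by any method on separate data. We want to match the best of them up to a small additive *overhead* in squared error.

Put $\mathcal U=\mathcal F-\mathcal F$, which is convex and symmetric. Define
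$$
\omega(s)=\sup\{\|u\|_{\mathcal Q}:u\in\mathcal U,\ s\,\mathcal Pu^2\le1\},\qquad n_{\rm LS}=\omega(n)^{-2}.
$$
By Le Cam's two-point method, an overhead of order $1/n_{\rm LS}$ is unavoidable in every label family. For an RKHS ball of radius $R$, with source and target second-moment operators $\Sigma$ and $\Sigma_0$, the number $n_{\rm LS}$ is within a factor $2$ of
$$
\sup\{t:\ t\Sigma_0\preceq n\Sigma+I/(4R^2)\}.
$$
Up to constants and a cap at $n$, this is the effective sample size of Wang (2023) and Weill and Wang (2026).

## 3 Methodology

Fix $f_\circ\in\mathcal F$ and set
$$
k=\min\{q-1,\lceil p/2\rceil\},\qquad r=\max\Big\{2,\frac{p+2}{q}\Big\}.
$$
Then $2\le r\le p$ and $(k+1)r\ge p+2$. Let $\mathsf P$ and $\mathsf Q$ be the empirical laws of the source and target covariates, or the true laws when these are known. The procedure has three components.

**Pilots.** Let $\mathcal E$ be the set of dyadic numbers in $[1/n,1]$. For $\epsilon\in\mathcal E$, fix a minimal $\epsilon$-net of $\mathcal F$ on the labeled covariates. Let $\mathcal S_\epsilon$ consist of the sets $\{i\le n:g_i-g_i'>4\epsilon\}$ with $g,g'$ in this net, and put $\Lambda_\epsilon=2H_n(\epsilon)+\log(6|\mathcal E|/\delta)$. A *pilot based on* $I\subseteq\{1,\dots,n\}$ is any $f\in\mathcal F$ such that
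$$
\Big|\sum_{i\in S\cap I}\big(y_i-a'(f(x_i))\big)\Big|\le C_1\big(\sqrt{|S|\Lambda_\epsilon}+\Lambda_\epsilon\big)\quad\text{for all }\epsilon\in\mathcal E,\ S\in\mathcal S_\epsilon.\tag{1}
$$
If there is none, we use $f_\circ$. Here and below, $C_1$ and $C_2$ are sufficiently large constants.

**Corrections.** The function $S_{j,t}=\partial_t^j\pi_t/\pi_t$ is a polynomial of degree $j$ in $y$. For $1\le j\le k$, let $\psi^\circ_{j,t}$ be the polynomial of degree at most $k$ that satisfies
$$
\Pi_t[\psi^\circ_{j,t}S_{l,t}]=j!\,\mathbf 1\{l=j\},\qquad 0\le l\le k.\tag{2}
$$
Put $\psi_{j,t}(y)=\psi^\circ_{j,t}(y)\mathbf 1\{|y|\le C_2\log n\}$. When $k=1$, we have $\psi^\circ_{1,t}(y)=(y-a'(t))/a''(t)$, the usual working residual.

**Weights.** Given $\rho\ge2$ and $\Lambda\ge1$, let $\rho'=\rho/(\rho-1)$ and
$$
\hat\omega=\sup\{\|u\|_{\mathsf Q}:u\in\mathcal U,\ n\,\mathsf P|u|^\rho\le\Lambda\}.
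$$
A *weight* for a unit vector $e\in L^2(\mathsf Q)$ is a function $v$ such that
$$
|v|\le\hat\omega,\qquad \frac n\Lambda\mathsf P|v|^{\rho'}\le\hat\omega^{\rho'},\qquad \sup_{u\in\mathcal U}\Big|\langle e,u\rangle_{\mathsf Q}-\frac n\Lambda\mathsf P[vu]\Big|\le(1+2B)\hat\omega.\tag{3}
$$
Weights always exist (Proposition 5.1). We choose them as functions of $(e,\mathsf P,\mathsf Q)$ only.

> **Algorithm 1: Bias-corrected pseudo-labeling**
>
> **Input:** The data, the class $\mathcal F$, and candidates $f_1,\dots,f_M$. By default, $\rho=r$ and $\Lambda=\log(7M^2/\delta)$.
>
> **Step 1 (Splitting).** Split the labeled indices into two batches by independent fair coins, and compute a pilot based on each. Let $t_i$ be the value at $x_i$ of the pilot from the batch not containing $i$.
>
> **Step 2 (Pseudo-labeling).** Set $\tilde y_i=t_i+\psi_{1,t_i}(y_i)$.
>
> **Step 3 (Comparison).** For each pair $(j,l)$, let $v$ be a weight for $e=(f_j-f_l)/\|f_j-f_l\|_{\mathsf Q}$, and compute
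> $$\hat D_{jl}=\Big\langle e,\frac{f_j+f_l}2-f_\circ\Big\rangle_{\mathsf Q}-\frac1\Lambda\sum_{i=1}^nv(x_i)\big(\tilde y_i-f_\circ(x_i)\big).$$
> Set $\hat D_{jl}=0$ if $\|f_j-f_l\|_{\mathsf Q}=0$.
>
> **Step 4 (Selection).** Output $\hat f=f_{\hat\jmath}$, where $\hat\jmath$ minimizes $\max_l\hat D_{jl}$ over $j$.

The algorithm establishes what is statistically possible. We make no claim that it is computationally efficient.

## 4 Theoretical guarantees

### 4.1 The effective sample size

Define
$$
\Psi(\epsilon)=\min\{n\epsilon^r,\ N\epsilon^p\},\qquad \frac1{n_{\rm eff}}=\sup\big\{\|u\|_{\mathcal Q}^2:\ u\in\mathcal U,\ \mathcal P\Psi(|u|)\le1\big\},\tag{4}
$$
with $\Psi(\epsilon)=n\epsilon^r$ when $N=\infty$. Exponents above $2$ make the source less sensitive to small differences spread over many points.

If $p=2$, then $n_{\rm eff}=n_{\rm LS}$ for every family and every $N$. If $N\ge n^{p/r}$, then $\Psi(\epsilon)\ge n\epsilon^r-1$, so $n_{\rm eff}$ is within a factor $2$ of its value at $N=\infty$.

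### 4.2 Main results

**Theorem 4.1 (Oracle inequality).** Let Assumptions 2.1 and 2.2 hold. With probability at least $1-5\delta$, Algorithm 1 satisfies
$$
\|\hat f-f^*\|_{\mathcal Q}\le\min_j\|f_j-f^*\|_{\mathcal Q}+\zeta\sqrt{\log(2M)}\,\big(n_{\rm eff}^{-1/2}+n_0^{-1/p}\big).
$$
In particular, $\mathcal R(\hat f)\le C\min_j\mathcal R(f_j)+\zeta\log(2M)\big(n_{\rm eff}^{-1}+n_0^{-2/p}\big)$.

Appendix B contains the proof. At $p=2$, the kernel overhead $1/n_{\rm LS}+1/n_0$ therefore holds for every convex class, with no spectral or support condition.

For the converse, we append to $x$ a group label $\kappa\in\{1,2,\dots\}$ and features $z\in[-1,1]^{2d_\kappa}$, where $d_\kappa=100\kappa^2$. Each group has its own small linear effect:
$$
\mathcal F^+=\big\{f(x)+\langle\gamma_\kappa,z\rangle:\ f\in\mathcal F,\ \|\gamma_\kappa\|_1\le\kappa^{-1/p}\text{ for all }\kappa\big\}.
$$
Under the target $\mathcal Q^+$ we have $x\sim\mathcal Q$, $\kappa=1$ and $z=0$, so the new features play no part there.

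When $\lambda=\sum_{j=1}^qc_j\delta_{\upsilon_j}$ has finite support, put
$$
W(t)=\sum_{j=1}^qc_je^{t\upsilon_j}\prod_{l\ne j}(\upsilon_j-\upsilon_l).
$$
This function has at most $q-1$ real zeros. For logistic regression, $W(t)=e^t-1$.

**Theorem 4.2 (Lower bound for every shift).** Let $\mathcal F$ satisfy Assumption 2.2. If $r>2$, suppose that its functions take values in a compact interval $J$ containing no zero of $W$. Fix any $\mathcal P$, $\mathcal Q$ and $n\le N\le\infty$. There is a family $\mathfrak P$ of source laws with $x$-marginal $\mathcal P$, consisting of a single law if $N=\infty$, with the following properties.

1. The class $\mathcal F^+$ has exponent $p$. For each $\mathcal P^+\in\mathfrak P$, both $n_{\rm eff}$ and $n_{\rm LS}$ of $(\mathcal F^+,\mathcal P^+,\mathcal Q^+)$ are within a factor $16$ of their values for $(\mathcal F,\mathcal P,\mathcal Q)$.
2. There are two candidates $f_+,f_-\in\mathcal F$ such that every estimator $\hat f$, even one that knows $\mathcal Q^+$, satisfies
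$$
\mathbb P\big(\|\hat f-f^*\|_{\mathcal Q^+}^2\ge c/n_{\rm eff}\big)\ge1/3
$$
for some $\mathcal P^+\in\mathfrak P$ and some $f^*\in\mathcal F^+$ that equals $f_+$ or $f_-$ on the target. Here $c$ may also depend on $J$.

The proof is in Appendix C. The bound covers all procedures, including any number of rounds of self-training.

**Remark 4.1 (The condition on $J$).** Suppose that $\mathcal F$ is symmetric and contains a nonzero constant. Then it contains a class $t_0+c\mathcal F$ that avoids the zeros of $W$ and has comparable effective sample sizes. The lower bound therefore applies to $\mathcal F$, with a constant depending on the class.

We turn from selection to learning. Let
$$
\mathfrak M_n(a)=\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|_{\mathcal Q}^2
$$
be the minimax risk from $n$ source labels of family $a$, with $\mathcal P$ and $\mathcal Q$ known.

**Theorem 4.3 (Comparison of minimax risks).** Let $\mathcal F$ satisfy Assumption 2.2. Let $a$ and $\check a$ be any two families, with $r$ computed from $a$. For all $\mathcal P$ and $\mathcal Q$, with $\zeta$ polylogarithmic in $n$,
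$$
\mathfrak M_{3n}(a)\le\zeta\big[\mathfrak M_n(\check a)+\omega(n^{2/r})^2\big]\le\zeta\,n^{1-2/r}\,\mathfrak M_n(\check a).
$$

**Corollary 4.4 (Sharp thresholds).** Let $\mathcal Q$ be known.

1. If $N=n$, the overhead $\zeta\log(2M)/n_{\rm LS}$ is attainable for all classes of exponent $p$ and all shifts if and only if $p=2$.
2. If $N=\lceil n^{p/2}\rceil$ or $N=\infty$, it is attainable if and only if $p\le2(q-1)$.
3. For every class of exponent $p$ and every shift,
$$
\mathfrak M_{3n}(a_{\rm LS})\le\zeta\,\mathfrak M_n(a),\qquad \mathfrak M_{3n}(a)\le\zeta\,n^{(1-2q/(p+2))_+}\,\mathfrak M_n(a_{\rm LS}).
$$
If $p>2(q-1)$, there is one class of exponent $p$ for which, at every $n$, some shift gives $\mathfrak M_n(a_{\rm LS})\le2/n$ and $\mathfrak M_{3n}(a)\ge c\,n^{-2q/(p+2)}$.

Both results are proved in Appendix D.

**Remark 4.2 (Two ways to fail).** Beyond $p=2$, the kernel guarantee fails for two separate reasons. The first is ignorance of $\mathcal P$. It affects all families, dominates when $N=n$, and is cured by unlabeled source covariates. The second is the finite label alphabet, which no amount of unlabeled data cures.

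**Remark 4.3 (Repeated labels).** Drawing $m$ independent binary labels at each source point gives $q=m+1$. With plentiful unlabeled data, $\lceil p/2\rceil$ labels per point are thus necessary and sufficient for the least-squares guarantee. In the example of Corollary 4.4 with $p=6$, the rates for one, two and three labels per point are $n^{-1/2}$, $n^{-3/4}$ and $n^{-1}$. At a fixed budget, relabeling a point can be polynomially better than labeling a new one.

## 5 Proof sketch and key intermediate results

### 5.1 Model selection with biased pseudo-labels

Write $\tilde y_i=f^*(x_i)+b_i+\xi_i$. Here $f^*(x_i)+b_i$ is the conditional mean of $\tilde y_i$ given all covariates, the coins, and the labels of the batch not containing $i$. Let $T\ge1$ bound every $|\psi_{j,t}|$ with $|t|\le B$.

**Proposition 5.1 (Generic selection).** Weights satisfying (3) exist. Let $\rho\ge2$ and $\Lambda\ge\log(7M^2/\delta)$. Conditionally on $(\mathsf P,\mathsf Q)$, with probability at least $1-\delta$,
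$$
\|\hat f-f^*\|_{\mathsf Q}\le\min_j\|f_j-f^*\|_{\mathsf Q}+C\hat\omega\big(T+\Lambda^{-1/\rho}\|b\|_{\ell^\rho}\big).
$$

The freedom to choose $\rho$ lets us measure the bias in a norm in which it is small.

### 5.2 Analysis of the pseudo-labels

**Lemma 5.2 (Bias correction).** The system (2) has a unique solution, and one may take $T=C\log^kn$. Whenever $|t|\le B$ and $|t+h|\le B$,
$$
\big|\Pi_{t+h}\psi_{j,t}-h^j\big|\le C|h|^{k+1}+1/n,\qquad 1\le j\le k.
$$

**Lemma 5.3 (Pilot error).** Let $h_i=f^*(x_i)-t_i$. For any fixed covariates, $\sum_{i=1}^n|h_i|^{p+2}\le\zeta$ with probability at least $1-\delta$.

Both are proved in Appendix A. Put $\beta_i=|h_i|^{k+1}+1/n$. Since $|h_i|\le2B$ and $(k+1)r\ge p+2$, the event of Lemma 5.3 gives
$$
|b_i|\le C\beta_i,\qquad \sum_i\beta_i^r\le\zeta,\qquad\sum_i\beta_i^2\le\zeta\,n^{1-2/r}.\tag{5}
$$
The last bound follows from the second by Hölder's inequality.

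### 5.3 What a finite alphabet hides

The correction in Lemma 5.2 cannot be pushed past order $q-1$.

**Lemma 5.4 (Indistinguishable mixtures).** Let $q<\infty$, and let $J$ be a compact interval on which $W\ne0$. There are $c_0,C_0>0$ such that, for every $t\in J$ and $0<|d|\le c_0$, there are probability measures $\nu_+,\nu_-$ on $\{s:|s-t|\le C_0|d|^{1/q}\}$ with
$$
\int s\,\nu_\pm(ds)=t\pm d,\qquad \int\Pi_s\,\nu_+(ds)=\int\Pi_s\,\nu_-(ds).
$$

### 5.4 Putting things together

Theorem 4.1 follows from Proposition 5.1, the bounds (5), and a comparison of $\hat\omega$ with its population version.

For Theorem 4.2, a fluctuation of size $\epsilon$ hides a difference $d\asymp\epsilon^q$. The class has room for $\epsilon^{-p}$ groups, and a fluctuation stays undetected in a group of $\epsilon^{-2}$ points. The difference can therefore be hidden at $\epsilon^{-(p+2)}\asymp d^{-r}$ points, which matches (5).

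For Theorem 4.3, we randomly convert labels of one family into labels of the other. By (5), the conversion has divergence at most $\zeta n^{1-2/r}$. Repeating it exponentially many times yields a list that contains one good estimate, and Algorithm 1 finds a comparable member of the list.

### 5.5 Comparison with Weill and Wang (2026)

| | Weill and Wang (2026) | This paper |
|---|---|---|
| Class | RKHS with bounded eigenfunctions and spectral decay | Any bounded convex class of polynomial entropy |
| Nonlinearity | Pointwise rate $n^{-1/4}$ | Pilot bound in $\ell^{p+2}$ and a correction of order $k$ |
| Overhead | As for least squares | As for least squares if $p=2$; given by (4) in general |
| Lower bound | Inherited from least squares under a bounded density ratio | Every shift and every family, with appended features |
| Computation | Convex programs | No efficiency guarantee |

## 6 Conclusion

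With plentiful unlabeled data, a GLM matches least squares under every covariate shift, for all convex classes of exponent $p$, exactly when $p\le2(q-1)$. Above this threshold our lower bound is a worst case over classes with the given exponent and effective sample size, so a particular class may do better. A class-by-class criterion remains open. So do the optimality of the term $n_0^{-2/p}$ for $p>2$, the logarithmic factors, and efficient implementation. Corrections of order $k\ge2$ also rely on the full label distribution, including its dispersion.

# Appendices

## A Proofs for Section 5.2

### A.1 Proof of Lemma 5.2

We have $S_{0,t}=1$ and $S_{j+1,t}=\partial_tS_{j,t}+(y-a'(t))S_{j,t}$. So $S_{j,t}$ is monic of degree $j$, with coefficients smooth in $t$.

A nonzero polynomial of degree at most $k<q$ cannot vanish on the support of $\lambda$. The Gram matrix of $S_{0,t},\dots,S_{k,t}$ in $L^2(\Pi_t)$ is therefore positive definite. By continuity, its inverse is bounded on $[-B,B]$. Hence (2) has a unique solution, with bounded coefficients.

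The $l$-th derivative of $h\mapsto\Pi_{t+h}\psi^\circ_{j,t}$ is $\Pi_{t+h}[\psi^\circ_{j,t}S_{l,t+h}]$. By (2), its Taylor polynomial of degree $k$ at $0$ is $h^j$. Its derivative of order $k+1$ is bounded for $|t+h|\le B$, so the remainder is at most $C|h|^{k+1}$.

Finally, $\sup_{|s|\le B}\Pi_se^{|y|}<\infty$. For large $C_2$, Cauchy–Schwarz shows that truncation changes $\psi^\circ_{j,t}$ by at most $1/n$ in $L^2(\Pi_s)$ for all $|s|\le B$. The truncated function is bounded by $C\log^kn$. ∎

### A.2 Proof of Lemma 5.3

Fix a batch $I$, a scale $\epsilon\in\mathcal E$ and a set $S\in\mathcal S_\epsilon$. The residuals $y_i-a'(f^*(x_i))$ are independent, centered and uniformly sub-exponential. By Bernstein's inequality, $f^*$ violates (1) for this $S$ with probability at most $2e^{-\Lambda_\epsilon}$. If $|S|\ge8\Lambda_\epsilon$, Hoeffding's inequality gives $|S\cap I|\ge|S|/4$ except with probability $e^{-\Lambda_\epsilon}$. Since $|\mathcal S_\epsilon|\le e^{2H_n(\epsilon)}$, all these statements hold together, for both batches, with probability at least $1-\delta$.

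On this event the pilot $f$ satisfies (1). Let $g,g'$ be net points within $\epsilon$ of $f,f^*$, and let $S=\{i:g_i-g_i'>4\epsilon\}$. Then
$$
\{i:(f-f^*)(x_i)>6\epsilon\}\subseteq S\subseteq\{i:(f-f^*)(x_i)>2\epsilon\}.
$$
Apply (1) to both $f$ and $f^*$, and use $a''\ge c$ on $[-B,B]$. Either $|S|<8\Lambda_\epsilon$, or
$$
c\,\epsilon|S|\le2C_1\big(\sqrt{|S|\Lambda_\epsilon}+\Lambda_\epsilon\big).
$$
In both cases $|S|\le C\Lambda_\epsilon/\epsilon^2$. Exchanging $f$ and $f^*$, and treating both batches, gives
$$
\#\{i:|h_i|>6\epsilon\}\le\zeta\epsilon^{-(p+2)}\qquad\text{for all }\epsilon\in\mathcal E.
$$
Each dyadic range of $|h_i|$ above $12/n$ thus contributes at most $\zeta$ to $\sum_i|h_i|^{p+2}$, and there are $O(\log n)$ such ranges. The remaining indices contribute at most $n(12/n)^{p+2}\le C$. ∎

## B Proof of Theorem 4.1

### B.1 Proof of Proposition 5.1

**Existence of weights.** If $\hat\omega=0$, take $v=0$. Otherwise let $\mu=(n/\Lambda)\mathsf P$, let $V$ be the span of $\mathcal U$, and let $\|\cdot\|_{\mathcal U}$ be the Minkowski functional of $\mathcal U$. By scaling,
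$$
|\langle e,u\rangle_{\mathsf Q}|\le\hat\omega\big(\|u\|_{L^\rho(\mu)}+\|u\|_{\mathcal U}\big),\qquad u\in V.
$$
Apply the Hahn–Banach theorem to the diagonal of $L^\rho(\mu)\times V$. It gives
$$
\langle e,u\rangle_{\mathsf Q}=\mu[v_0u]+\ell(u),\qquad \|v_0\|_{L^{\rho'}(\mu)}\le\hat\omega,\qquad|\ell(u)|\le\hat\omega\|u\|_{\mathcal U}.
$$
Let $v=v_0\mathbf 1\{|v_0|\le\hat\omega\}$. Then $\mu|v_0-v|\le\hat\omega^{1-\rho'}\mu|v_0|^{\rho'}\le\hat\omega$. Since $|u|\le2B$ on $\mathcal U$, (3) follows.

**One comparison.** Let $D_{jl}=\langle e,(f_j+f_l)/2-f^*\rangle_{\mathsf Q}$, $u=f^*-f_\circ$ and $v_i=v(x_i)$. By (3),
$$
|\hat D_{jl}-D_{jl}|\le C\hat\omega+\frac1\Lambda\Big(\Big|\sum_iv_iu(x_i)-n\mathsf P[vu]\Big|+\Big|\sum_iv_ib_i\Big|+\Big|\sum_iv_i\xi_i\Big|\Big).
$$
Assume $\hat\omega>0$, since otherwise the right side vanishes. Given $(\mathsf P,\mathsf Q)$, the labeled covariates are sampled from $\mathsf P$, without replacement if $N<\infty$. Moment generating function bounds for sums of i.i.d. draws remain valid without replacement (Hoeffding, 1963, Theorem 4).

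The variables $|v_i/\hat\omega|^{\rho'}$ lie in $[0,1]$, and their means sum to at most $\Lambda$. Since $\rho'\le2$, Chernoff's bound gives, except with probability $e^{-\Lambda}$,
$$
\sum_i(v_i/\hat\omega)^2\le\sum_i|v_i/\hat\omega|^{\rho'}\le3\Lambda.
$$
We bound the three sums in turn.

- We have $|vu|\le2B\hat\omega$ and $n\mathsf P[v^2u^2]\le4B^2\Lambda\hat\omega^2$. Bernstein's inequality bounds the first sum by $C\Lambda\hat\omega$, except with probability $2e^{-\Lambda}$.
- Hölder's inequality bounds the second by $(3\Lambda)^{1/\rho'}\hat\omega\|b\|_{\ell^\rho}$.
- Within a batch, the $\xi_i$ are conditionally independent, centered and bounded by $2T$. Hoeffding's inequality for each batch bounds the third by $CT\Lambda\hat\omega$, except with probability $4e^{-\Lambda}$.

A union bound now shows that, with probability at least $1-\delta$, all pairs satisfy
$$
|\hat D_{jl}-D_{jl}|\le\Delta:=C\hat\omega\big(T+\Lambda^{-1/\rho}\|b\|_{\ell^\rho}\big).
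$$

**Selection.** Let $R_j=\|f_j-f^*\|_{\mathsf Q}$, with minimizer $j^*$. We have $D_{jl}=(R_j^2-R_l^2)/(2\|f_j-f_l\|_{\mathsf Q})$, read as $0$ when the denominator vanishes. Since $D_{j^*l}\le0$ for every $l$,
$$
D_{\hat\jmath j^*}\le\max_l\hat D_{\hat\jmath l}+\Delta\le\max_l\hat D_{j^*l}+\Delta\le2\Delta.
$$
Hence $R_{\hat\jmath}^2-R_{j^*}^2\le4\Delta(R_{\hat\jmath}+R_{j^*})$, that is, $R_{\hat\jmath}\le R_{j^*}+4\Delta$. ∎

### B.2 Empirical and population level sets

The next lemma is a standard symmetrization bound.

**Lemma B.1.** Let $N<\infty$. With probability at least $1-\delta$, for all $u\in\mathcal U$ and all dyadic $\epsilon\in[1/N,1]$,
$$
\mathcal P(|u|>3\epsilon)\le4\,\mathsf P(|u|>\epsilon)+\frac{\zeta}{N\epsilon^p},\qquad \mathsf P(|u|>3\epsilon)\le4\,\mathcal P(|u|>\epsilon)+\frac{\zeta}{N\epsilon^p}.
$$
The same holds for $(\mathcal Q,\mathsf Q,n_0)$.

*Proof.* Fix $\epsilon$ and $\tau\ge4$, and let $\mathsf P'$ be an independent copy of $\mathsf P$. Let $E$ be the event that some $u\in\mathcal U$ has
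$$
N\mathsf P'(|u|>3\epsilon)>2N\mathsf P(|u|>\epsilon)+\tau.
$$
On the $2N$ points, $\mathcal U$ has an $\epsilon$-net of log-size at most $H=2H_{2N}(\epsilon/2)$. On $E$, the net point $g$ closest to $u$ defines an index set $S=\{|g|>2\epsilon\}$ with $|S|>\tau$. Its counts in the two samples differ by more than $|S|/3$. Randomly swapping paired points and applying Hoeffding's inequality gives $\mathbb P(E)\le e^{H-\tau/18}$.

If some $u$ has $N\mathcal P(|u|>3\epsilon)>4N\mathsf P(|u|>\epsilon)+2\tau$, Chebyshev's inequality shows that $E$ has conditional probability at least $1/2$. If some $u$ has $N\mathsf P(|u|>3\epsilon)>4N\mathcal P(|u|>\epsilon)+\tau$, Markov's inequality shows the same for $E$ with the samples exchanged. The total failure probability is at most $4e^{H-\tau/18}$. Take $\tau=\zeta\epsilon^{-p}$ and sum over $\epsilon$. ∎

### B.3 Completion of the proof

Work on the events of Proposition 5.1, Lemma 5.3 and Lemma B.1, the last for both domains. A comparison below is trivial when its sample size is infinite.

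Let $u\in\mathcal U$ satisfy $n\mathsf P|u|^r\le1$. For dyadic $\epsilon\in[1/N,1]$,
$$
\mathcal P(|u|>3\epsilon)\le\frac4{n\epsilon^r}+\frac\zeta{N\epsilon^p}\le\frac{\zeta}{\Psi(\epsilon)}.
$$
For $s\ge1$ we have $s^2\Psi(\epsilon)\le\Psi(s\epsilon)\le s^p\Psi(\epsilon)$, and also $\Psi(6/N)\le C$. Summing over dyadic ranges gives $\mathcal P\Psi(|u|)\le\zeta$. So $u/\sqrt\zeta$ is feasible in (4), and $\|u\|_{\mathcal Q}^2\le\zeta/n_{\rm eff}$.

Next, summing over dyadic $\epsilon\in[n_0^{-1/p},1]$,
$$
\|u\|_{\mathsf Q}^2\le Cn_0^{-2/p}+C\sum_\epsilon\epsilon^2\,\mathsf Q(|u|>3\epsilon)\le C\|u\|_{\mathcal Q}^2+\zeta n_0^{-2/p}.
$$
Any function feasible for $\hat\omega$, divided by $\sqrt\Lambda$, satisfies $n\mathsf P|u|^r\le1$. Therefore
$$
\hat\omega\le\zeta\sqrt\Lambda\,\big(n_{\rm eff}^{-1/2}+n_0^{-1/p}\big).
$$
Proposition 5.1 and (5) now give the theorem with $\mathsf Q$ in place of $\mathcal Q$. Finally, Bernstein's inequality gives, with probability at least $1-\delta$,
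$$
\max_j\big|\|f_j-f^*\|_{\mathsf Q}-\|f_j-f^*\|_{\mathcal Q}\big|\le C\sqrt{\log(2M/\delta)/n_0}.
$$
This term is absorbed because $p\ge2$. ∎

## C Proof of Theorem 4.2

### C.1 Proof of Lemma 5.4

For small $\epsilon>0$, expand $\prod_{j=1}^q(X-e^{\epsilon\upsilon_j})=\sum_{l=0}^q\alpha_lX^l$. Define the signed measure
$$
w=\sum_{l=0}^q\alpha_l\,e^{a(t+l\epsilon)}\,\delta_{t+l\epsilon}.
$$
Its atoms have bounded mass. For each $j$,
$$
\int\pi_s(\upsilon_j)\,w(ds)=e^{t\upsilon_j}\sum_l\alpha_le^{l\epsilon\upsilon_j}=0.
$$
Hence $\int\Pi_s\,w(ds)=0$, and in particular $w$ has total mass zero. Using $e^{a(s)}=\sum_jc_je^{s\upsilon_j}$ and differentiating the polynomial at its roots gives
$$
\int s\,w(ds)=\epsilon\sum_jc_je^{(t+\epsilon)\upsilon_j}\prod_{l\ne j}(e^{\epsilon\upsilon_j}-e^{\epsilon\upsilon_l})=\epsilon^q\big(W(t)+O(\epsilon)\big),
$$
uniformly in $t\in J$.

Let $\nu_0$ be uniform on $\{t+l\epsilon:|l|\le q\}$. Put $\nu_\pm=\nu_0\pm\theta w$ with $\theta=d/\int s\,w(ds)$. Take $\epsilon=C_3|d|^{1/q}$, so that $|\theta|\le CC_3^{-q}$ when $\epsilon$ is small. Choosing first $C_3$ large and then $c_0$ small makes both measures nonnegative. They have the required properties with $C_0=qC_3$. ∎

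### C.2 The construction

Choose $f,g\in\mathcal F$ such that $u=f-g$ is feasible in (4) and $\|u\|_{\mathcal Q}\ge n_{\rm eff}^{-1/2}/2$. For a small constant $\eta\le1/2$, put
$$
t=(f+g)/2,\qquad d=\eta u,\qquad f_\pm=t\pm d\in\mathcal F.
$$
Let $\mathcal X_1=\{x:\Psi(|u(x)|)=n|u(x)|^r\}$, and let $\mathcal X_2$ be its complement. If $N=\infty$, then $\mathcal X_2$ is empty and the terms involving it below are absent. We have
$$
n\,\mathcal P[|u|^r\mathbf 1_{\mathcal X_1}]+N\,\mathcal P[|u|^p\mathbf 1_{\mathcal X_2}]\le1.\tag{6}
$$

At each $x$ we define *background* laws $\nu_\pm$ with means $f_\pm(x)$, *planted* laws $\nu_\pm^*$, and a width $\epsilon(x)$.

- **Case 1:** $x\in\mathcal X_1$, $r>2$ and $d(x)\neq0$. Take $\nu^*_\pm=\nu_\pm$ from Lemma 5.4, and $\epsilon=2C_0|d|^{1/q}$.
- **Case 2:** $x\in\mathcal X_2$. Both $\nu_\pm^*$ are uniform on $\{t-4d,t+4d\}$. The law $\nu_\pm$ gives mass $5/8$ to $t\pm4d$ and $3/8$ to $t\mp4d$. Take $\epsilon=5|d|$.
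- **Case 3:** all other $x$. Take $\nu_\pm^*=\nu_\pm=\delta_{f_\pm(x)}$ and $\epsilon=1$.

For small $\eta$, Lemma 5.4 applies and $\epsilon\le1$. In every case, $\nu_\pm$ and $\nu^*_\pm$ are supported within $\epsilon(x)$ of $f_\pm(x)$, and $\nu_\pm^*\ge\nu_\pm/2$. The two label laws $\bar\Pi_{\pm,x}=\int\Pi_s\,\nu^*_\pm(ds)$ coincide in Cases 1 and 2.

Define a covariate law $\mathcal P_0^+$ as follows. Draw $x\sim\mathcal P$, and draw $\kappa$ uniformly from $\{1,\dots,\lfloor\epsilon(x)^{-p}\rfloor\}$. Then draw independent $s_{\pm,l}\sim\nu_\pm$ for both signs and all $l\le d_\kappa$, and set
$$
z_{\pm,l}=\kappa^{1/p}\big(s_{\pm,l}-f_\pm(x)\big)\in[-1,1].
$$
Under this law, $\mathbb E[z\mid x,\kappa]=0$ and $\mathbb P(\kappa=j\mid x)\le2\epsilon(x)^p$ for every $j$.

A hypothesis consists of a sign and a sequence $\mathbf l=(l_\kappa)$ with $1\le l_\kappa\le d_\kappa$. Its source law is $\mathcal P_0^+$, except that $s_{\pm,l_\kappa}$ is drawn from $\nu_\pm^*$ for the chosen sign. Its natural parameter is
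$$
f^*(x,\kappa,z)=f_\pm(x)+\kappa^{-1/p}z_{\pm,l_\kappa}.
$$
This function lies in $\mathcal F^+$. It equals $s_{\pm,l_\kappa}$ on the source and $f_\pm$ on the target. Let $\mathfrak P$ be the set of these source laws. If $N=\infty$, they all equal $\mathcal P_0^+$.

### C.3 Proof of part 1

**Entropy.** Fix $m$ covariates and a scale $\epsilon$. The effect of a group with $\kappa^{-1/p}\le\epsilon$ is approximated by zero.

For any other group, $\gamma_\kappa$ is the mean of a random vector with $4d_\kappa+1$ possible values: zero and the signed coordinate vectors of length $\kappa^{-1/p}$. By Hoeffding's inequality, some average of $\lceil2\kappa^{-2/p}\epsilon^{-2}\log(4m)\rceil$ such vectors approximates $\langle\gamma_\kappa,z\rangle$ within $\epsilon$ at all covariates of the group. The appended effects therefore have entropy at most
$$
C\sum_{\kappa<\epsilon^{-p}}\kappa^{-2/p}\epsilon^{-2}\log(4m)\log(4d_\kappa+1)\le C\epsilon^{-p}\log^3(em/\epsilon).
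$$
So $\mathcal F^+$, which is convex and bounded by $B+1$, has exponent $p$.

**Effective sample sizes.** Taking all $\gamma_\kappa=0$ shows that the supremum in (4) does not decrease.

Conversely, let $u^+=u'+\langle\gamma_\kappa,z\rangle$, with $u'\in\mathcal U$, be feasible under $\mathcal P^+\in\mathfrak P$. Since $\Psi(s)/s$ is increasing, $\bar\Psi(\epsilon)=\int_0^\epsilon\Psi(s)s^{-1}ds$ is convex and satisfies $\Psi(\epsilon/2)\le\bar\Psi(\epsilon)\le\Psi(\epsilon)$.Jensen's inequality and $\mathcal P^+\ge\mathcal P_0^+/2$ give
$$
\mathcal P\Psi(|u'|/2)\le\mathcal P\bar\Psi(|u'|)\le\mathcal P_0^+\bar\Psi(|u^+|)\le2.
$$
Thus $u'/4$ is feasible for the original problem, while $\|u^+\|_{\mathcal Q^+}=\|u'\|_{\mathcal Q}$. This gives the factor $16$. The same argument with $\Psi(\epsilon)=n\epsilon^2$ handles $n_{\rm LS}$. ∎

### C.4 Proof of part 2

Let $\mathbb M_\pm$ be the law of the source data when the sign is fixed and the $l_\kappa$ are independent and uniform. If $N=\infty$, we include only the labeled pairs, since the covariate law is then common to all hypotheses. Let $\mathbb B_\pm$ be the reference law in which covariates follow $\mathcal P_0^+$ and labels follow $\bar\Pi_{\pm,x}$.

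The two reference laws differ only in Case 3 with $r=2$. Their Kullback–Leibler divergence is then at most $Cn\mathcal P[d^2\mathbf 1_{\mathcal X_1}]\le C\eta^2$. So $\mathrm{TV}(\mathbb B_+,\mathbb B_-)\le0.1$ for small $\eta$.

Fix the sign. Relative to the reference law, one labeled observation has likelihood ratio
$$
L_{\mathbf l}=\frac{d\nu_\pm^*}{d\nu_\pm}(s)\,\frac{d\Pi_s}{d\bar\Pi_{\pm,x}}(y),\qquad s=s_{\pm,l_\kappa}.
$$
For an unlabeled observation the second factor is absent. Under the reference law and given $(x,\kappa,y)$, this ratio has mean one. Moreover, $L_{\mathbf l}$ and $L_{\mathbf l'}$ are conditionally independent when $l_\kappa\ne l'_\kappa$.

The variance of $L_{\mathbf l}$ given $(x,\kappa)$ is bounded as follows.

- In Case 1 it is zero for an unlabeled point. For a labeled point it is at most $C\epsilon^2$, because $\pi_s/\pi_{s'}=1+O(|s-s'|)$ on the finite support.
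- In Case 2 it is at most $C$, because $L_{\mathbf l}\le8/3$.
- In Case 3 it is zero.

Let $V_j$ be the sum over all observations of $\mathbb E[\mathbf 1\{\kappa=j\}\operatorname{Var}(L_{\mathbf l}\mid x,\kappa)]$. In Case 1 we have $r=(p+2)/q$. So (6) gives, for every $j$ and small $\eta$,
$$
V_j\le Cn\,\mathcal P[\epsilon^{p+2}\mathbf 1_{\text{Case 1}}]+CN\,\mathcal P[\epsilon^p\mathbf 1_{\text{Case 2}}]\le C(\eta^r+\eta^p)\le1.
$$
Take two independent draws $\mathbf l,\mathbf l'$. Multiplying over observations and using $1+x\le e^x$,
$$
1+\chi^2(\mathbb M_\pm\|\mathbb B_\pm)\le\mathbb E\exp\Big(\sum_jV_j\mathbf 1\{l_j=l_j'\}\Big)\le\prod_j\Big(1+\frac{e-1}{100j^2}\Big)<1.04.
$$
Hence $\mathrm{TV}(\mathbb M_\pm,\mathbb B_\pm)\le0.1$, and $\mathrm{TV}(\mathbb M_+,\mathbb M_-)\le0.3$.

Every test of the sign therefore errs with probability at least $1/3$ under some hypothesis. Apply this to the test that picks the candidate closer to $\hat f$ on the target. Since $\|f_+-f_-\|_{\mathcal Q}\ge\eta\,n_{\rm eff}^{-1/2}$, part 2 follows with $c=\eta^2/4$. ∎

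## D Proofs of Theorem 4.3 and Corollary 4.4

### D.1 Two lemmas

The first lemma converts one label. Checks denote objects of the family $\check a$.

**Lemma D.1.** There is a number $1\le\sigma\le C\log^{2k}n$ with the following property. For all $t,t'\in[-B,B]$ there is a Markov kernel $K$ such that, whenever $|t+h|\le B$, the output law $\mu=\int K(\cdot\mid y)\,\Pi_{t+h}(dy)$ satisfies
$$
\chi^2\big(\check\Pi_{t'+h/\sigma}\,\|\,\mu\big)\le C\big(|h|^{k+1}+1/n\big)^2,\qquad K(\cdot\mid y)\ge\tfrac34\mu\ \text{ for all }y.
$$

*Proof.* For $1\le j\le k$, the polynomial $\check S_{j,t'}$ has mean zero under $\check\Pi_{t'}$. Truncate it as in Lemma 5.2 and recenter it. The result $\bar S_j$ has mean zero and lies within $1/n$ of $\check S_{j,t'}$ in $L^2(\check\Pi_{t'})$. It is bounded by $T$ after enlarging the constant in $T$.

Set $\sigma=14T^2$ and
$$
K(d\check y\mid y)=\Big[1+\sum_{j=1}^k\frac{\psi_{j,t}(y)\,\bar S_j(\check y)}{j!\,\sigma^j}\Big]\check\Pi_{t'}(d\check y).
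$$
The bracket has mean one and lies in $[6/7,8/7]$. So $K$ is a Markov kernel, and $K(\cdot\mid y)\ge\frac67\check\Pi_{t'}\ge\frac34\mu$.

By Lemma 5.2, the density $d\mu/d\check\Pi_{t'}$ is within $C(|h|^{k+1}+1/n)$ of
$$
\sum_{j=0}^k\frac{(h/\sigma)^j}{j!}\,\check S_{j,t'}
$$
in $L^2(\check\Pi_{t'})$. By Taylor's theorem, so is $\check\pi_{t'+h/\sigma}/\check\pi_{t'}$. Indeed, the remainder involves $\check S_{k+1,s}\check\pi_s/\check\pi_{t'}$ with $|s|\le3B$, which has bounded norm because $\check a$ is finite everywhere. Since $d\mu/d\check\Pi_{t'}\ge6/7$, the bound on $\chi^2$ follows. ∎

The second lemma is a case of the reverse hypercontractive inequality of Mossel et al. (2013). We include a short proof.

**Lemma D.2.** On a product of $n$ probability spaces, let $\mathbb E_i$ integrate out coordinate $i$. Put $\mathsf T_i=\frac14\mathrm{Id}+\frac34\mathbb E_i$ and $\mathsf T=\mathsf T_1\cdots\mathsf T_n$. Every bounded $\phi\ge0$ satisfies
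$$
\mathbb E[1/\mathsf T\phi]\le(\mathbb E\sqrt\phi)^{-2}.
$$

*Proof.* For $n=1$, normalize $\mathbb E\phi=1$ and write $g=\sqrt\phi$. We have
$$
\frac94-2g+\frac34g^2-\frac4{g^2+3}=\frac{(g-1)^2(3g^2-2g+11)}{4(g^2+3)}\ge0.
$$
Taking expectations gives $\mathbb E[1/\mathsf T\phi]\le3-2\mathbb Eg\le(\mathbb Eg)^{-2}$.

For general $n$, the map $F(\phi)=(\mathbb E_1\sqrt\phi)^2$ is concave. The case $n=1$ and Jensen's inequality give
$$
\mathbb E_1[1/\mathsf T\phi]\le1/F(\mathsf T_2\cdots\mathsf T_n\phi)\le1/\big(\mathsf T_2\cdots\mathsf T_nF(\phi)\big).
$$
Apply the induction hypothesis to $F(\phi)$. ∎

### D.2 Proof of Theorem 4.3

Convexity gives $\omega(s/\theta)^2\le\theta\,\omega(s)^2$ for $\theta\ge1$. Two functions with $n\mathcal P(f-g)^2\le1$ generate data laws at bounded Kullback–Leibler divergence. Le Cam's two-point bound therefore gives $\omega(n)^2\le C\mathfrak M_n(\check a)$. These two facts prove the second inequality of the theorem.

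They also show that the squared $L^2(\mathcal Q)$-diameter of $\mathcal F$ is at most $(1+4B^2n)\,\omega(n)^2$. In particular, we may assume $\mathfrak M_n(\check a)>0$. Take $\delta=1/n$.

**Converting the labels.** Run Step 1 of Algorithm 1 on the first $2n$ observations, and keep the first $n$ indices of the larger batch. Their covariates are i.i.d. from $\mathcal P$. Condition on the covariates, the coins and the labels of the other batch. Except with probability $1/n$, the bounds (5) hold on the retained indices.

To each retained label, apply the kernel $K_i$ of Lemma D.1 with
$$
t=t_i,\qquad t'=f_\circ(x_i)+\big(t_i-f_\circ(x_i)\big)/\sigma.
$$
Then $t'+h_i/\sigma=f'(x_i)$, where $f'=f_\circ+(f^*-f_\circ)/\sigma$ belongs to $\mathcal F$. Let $\mu=\bigotimes_i\mu_i$ be the output law, and let $\mu^*=\bigotimes_i\check\Pi_{f'(x_i)}$. By (5),
$$
1+\chi^2(\mu^*\|\mu)\le e^{\Gamma},\qquad \Gamma=\zeta n^{1-2/r}.
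$$

**Generating candidates.** Let $\hat g$ be an estimator for the family $\check a$ with maximum risk at most $2\mathfrak M_n(\check a)$. Let $R^2$ be its risk at $f'$ conditionally on the retained covariates, so that $\mathbb ER^2\le2\mathfrak M_n(\check a)$.

Let $G$ be the set of label vectors for which $\|\hat g-f'\|_{\mathcal Q}\le2R$. Markov's inequality gives $\mu^*(G)\ge3/4$. Cauchy–Schwarz gives $\mu^*(G)^2\le e^\Gamma\mu(G)$, so $\mu(G)\ge e^{-\Gamma}/2$.

Let $\theta(y)=(\bigotimes_iK_i)(G\mid y)$ be the probability that one conversion of the observed labels lands in $G$. By Lemma D.1, $K_i'=4K_i-3\mu_i$ is a Markov kernel with output law $\mu_i$. Hence $\theta=\mathsf T\phi$, where $\phi(y)=(\bigotimes_iK_i')(G\mid y)$ lies in $[0,1]$ and has mean $\mu(G)$. Since $\sqrt\phi\ge\phi$, Lemma D.2 yields
$$
\mathbb E[1/\theta]\le\mu(G)^{-2}\le4e^{2\Gamma}.
$$
So $\theta\ge1/(4ne^{2\Gamma})$, except with probability $1/n$.

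Convert the same observed labels independently $M=\lceil4ne^{2\Gamma}\log n\rceil$ times. Except with a further probability $1/n$, some conversion lands in $G$. For each conversion, form $f_\circ+\sigma(\hat g-f_\circ)$ and project it onto the closure of $\mathcal F$ in $L^2(\mathcal Q)$. One of these $M$ candidates is then within $2\sigma R$ of $f^*$.

**Selecting.** Run Algorithm 1 on the last $n$ observations, with $\mathsf P=\mathcal P$, $\mathsf Q=\mathcal Q$, $\rho=2$ and $\Lambda=\log(7M^2n)$. We have
$$
n^{1-2/r}\le\Lambda\le\zeta n^{1-2/r}.
$$
Thus $\hat\omega=\omega(n/\Lambda)\le\zeta\,\omega(n^{2/r})$, and (5) gives $\Lambda^{-1/2}\|b\|_{\ell^2}\le\zeta$. By Proposition 5.1, with overall probability at least $1-5/n$,
$$
\|\hat f-f^*\|_{\mathcal Q}\le2\sigma R+\zeta\,\omega(n^{2/r}).
$$
By the diameter bound, the exceptional event contributes at most $C\omega(n)^2\le C\omega(n^{2/r})^2$ to the risk. Squaring and taking expectations proves the first inequality. ∎

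### D.3 Proof of Corollary 4.4

We have $r=2$ exactly when $p\le2(q-1)$, and $1-2/r=(1-2q/(p+2))_+$. The positive statements in parts 1 and 2 follow from Theorem 4.1 and the observations after (4). The inequalities in part 3 are Theorem 4.3 applied in both directions, since $r=2$ for least squares.

For the negative statements, let $\mathcal F$ consist of the constants in a nondegenerate compact interval, chosen to avoid the zeros of $W$ when $q<\infty$. Then
$$
n_{\rm LS}\asymp n,\qquad 1/n_{\rm eff}\asymp n^{-2/r}+N^{-2/p}.
$$
Theorem 4.2 gives problems for $\mathcal F^+$ with $n_{\rm LS}\asymp n$ and unavoidable overhead $c(n^{-2/r}+N^{-2/p})$. This is polynomially larger than $1/n$ when $r>2$, and also when $N=n$ and $p>2$. Parts 1 and 2 follow.

For the last claim, apply Theorem 4.2 with $3n$ labels and $N=\infty$. It gives $\mathfrak M_{3n}(a)\ge cn^{-2/r}$ under the single source law $\mathcal P_0^+$. Under this law the appended effect has mean zero and is bounded by $1$. With Gaussian labels, the sample mean is therefore unbiased for the target value of $f^*$, and its variance is at most $2/n$. ∎
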